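# Approximation versus Asynchrony in Federated Multi-Task Learning: The Exact Stability Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated method can take a rough answer from a slow device now, as MOCHA does, or a stale answer later. We determine how these two designs compare when devices are absent for long stretches. Suppose that a day has $B$ rounds, devices work in daily sessions at their own speeds, and the dual problem has condition number $\kappa$. Let

$$\beta=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}.$$

Up to logarithmic factors, MOCHA with damping $\sigma$ needs $\sigma+(B/\sigma)^\beta$ days in the worst case, and its asynchronous counterpart converges on all instances exactly when $\sigma$ exceeds $B^{\beta/(1+\beta)}$. Below this threshold, one stale device can cause divergence. After tuning, the two designs have the same complexity. For arbitrary schedules we prove the same law, for all but countably many $\kappa$, with an exponent determined by the sharp constant in a scalar inequality.

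## 1 Introduction

The devices in a federated network differ in speed, and many take part in training only while idle and charging. A server that does not wait for all of them has two options.

1. **Approximation.** Each round has a deadline. A device solves its local problem as well as it can in that time, or is dropped for the round. Every accepted update is *fresh*.
2. **Asynchrony.** A device takes as long as it needs, and its update is applied on arrival. The update may then be *stale*.

Smith, Chiang, Sanjabi and Talwalkar [1] chose the first option for their multi-task method MOCHA, and left its relation to the second as an open direction. Their guarantee requires every device to have a fixed positive chance of responding in every round. A phone that is offline all afternoon does not meet this condition.

In this work, we compare the two options without any randomness in device availability. Both are controlled by a damping parameter $\sigma$, which acts as an inverse step size. With $\sigma_\star=B^{\beta/(1+\beta)}$, the worst-case number of days needed to halve the error is as follows, up to logarithmic factors.

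| Damping | Fresh updates | Stale updates |
|---|---|---|
| $\sigma\ll\sigma_\star$ | $(B/\sigma)^\beta$ | divergence |
| $\sigma\gg\sigma_\star$ | $\sigma$ | $\sigma$ |

For example, $\kappa=3$ gives $\sigma_\star=B^{1/4}$, and the exponent of $\sigma_\star$ tends to $1/2$ as $\kappa\to\infty$.

One mechanism explains both columns. Online devices keep their gradients near zero while following one another, so the iterate can travel far along a level set with little gain. With fresh updates this wastes time. With stale updates, a step computed before the journey can point uphill after it.

### 1.1 Contributions

First, we find the exact exponent of the stability threshold of asynchronous MOCHA under daily sessions. Second, we find the worst-case rate of MOCHA itself as a function of its damping, and show that its best damping is this same threshold. The upper bounds allow smooth convex losses, inexact local solvers and any number of nodes, while the lower bounds use ridge regression. Finally, we extend both results to arbitrary schedules. There the exponent is characterized variationally and equals $1-\Theta(\kappa^{-1/2})$, but we do not obtain it in closed form.

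## 2 Related Work

**Federated Optimization.** MOCHA extends CoCoA [2, 3] to multi-task regularizers and unreliable nodes. Daily availability cycles have been studied for stochastic gradient methods [4], as has non-stationary availability more generally [5]. The main concern there is bias toward the available devices. Dual methods have the correct fixed point on every schedule, and our questions are stability and speed.

**Asynchronous Coordinate Methods.** Convergence under all delay patterns requires a form of diagonal dominance [6, 7]. Without it, the standard deterministic analyses take the damping proportional to the delay bound [7, 8, 9], which here is of order $B$. Those analyses let a node send many updates based on one old read. We study the usual server protocol, in which a node reads again after each write, and show that a smaller power of $B$ is necessary and sufficient. Recent work treats randomly sampled coordinates [10] and obtains delay-independent step sizes for asynchronous SGD [11]. By Theorem 3, no step size depending only on $\kappa$ works in our setting.

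**Deterministic Update Orders.** For quadratics with fixed condition number, visiting each coordinate once per sweep costs at most a polylogarithmic factor [12, 13]. For orders with repetitions, Gaitonde and Mossel [14] give a bound that is linear in the length of the order. Holroyd [15] showed that extra updates can delay the mixing of a Markov chain. We know of no published result that identifies the exponent for a given condition number.

Our proofs use several classical ideas. The upper bounds are small-gain arguments with a frequency weight, in the spirit of Zames and Falb [16]. Lemma 7 is an interval version of the Helson–Szegő estimate for power weights [17], whose extremal functions also underlie our hard instances. We build those instances with Krein's extension theorem [18].

## 3 Federated Multi-Task Learning with Absent Nodes

### 3.1 General Setup

Node $t\in[m]$ holds data $\mathbf X_t$ and fits a model $\mathbf w_t$. With the task-relationship matrix fixed, MOCHA minimizes

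$$\sum_{t,i}\ell_t(\mathbf w_t^T\mathbf x_t^i,y_t^i)+\mathcal R(\mathbf W)$$

through its dual, $\sum_{t,i}\ell_t^*(-\alpha_t^i)+\mathcal R^*(\mathbf X\alpha)$. As in [1, Theorem 1], the losses are convex and $(1/\mu)$-smooth, and $\mathcal R^*$ is smooth with respect to a matrix $\mathbf M\succ0$. After division by $\mu$, the dual has the following form for any $\kappa\ge1+\|\mathbf X^T\mathbf M\mathbf X\|/\mu$.

**Assumption 1.** The objective is $\mathcal D(\alpha)=\sum_tf_t(\alpha_t)+F(\alpha)$. Each $f_t$ is closed and 1-strongly convex. The function $F$ is convex with $(\kappa-1)$-Lipschitz gradient, where $\kappa>1$. The starting point satisfies $\mathcal D(\alpha^0)<\infty$.

We write $\rho=(\kappa-1)/(\kappa+1)$, so that $\sin(\pi\beta/2)=\rho$.

### 3.2 Fresh and Stale Updates

Let $\alpha^h$ be the iterate after round $h$. Each node runs a sequence of *jobs*, one at a time. A job of node $t$ has three steps.

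1. **Read** $\nabla_tF(\alpha^s)$, where $s\ge0$ is no earlier than the round of the node's previous write.
2. **Solve** approximately the subproblem of minimizing
$$\mathcal G(\xi)=f_t(\alpha_t^s+\xi)-f_t(\alpha_t^s)+\langle\nabla_tF(\alpha^s),\xi\rangle+\tfrac12\xi^TH_t\xi .$$
3. **Write** $\alpha_t^h=\alpha_t^{h-1}+\xi$ in some round $h>s$.

Blocks that are not written stay unchanged. A job is *fresh* if $s=h-1$. MOCHA is the case in which all jobs are fresh and $H_t=\sigma'\mathbf X_t^T\mathbf M_t\mathbf X_t/\mu$, where $\sigma'$ is its subproblem parameter and $\mathbf M_t$ is a diagonal block of $\mathbf M$. *Asynchronous MOCHA* also accepts stale jobs.

**Assumption 2.** There are $\sigma\ge\kappa$, $\chi\ge1$ and $\Theta\in[0,1)$ such that $\sigma I\preceq I+H_t\preceq\chi\sigma I$ for all $t$, and every job satisfies

$$\mathcal G(\xi)\le-(1-\Theta)\delta,\qquad \delta:=-\min\mathcal G .$$

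The accuracy condition is $\theta_t^h\le\Theta$ in the notation of [1]. If the local Gram matrices are nonsingular, MOCHA's choice of $H_t$ satisfies the matrix condition for large $\sigma'$, with $\sigma-1$ proportional to $\sigma'$ and $\chi$ bounded. Otherwise the condition can be met by adding a multiple of the identity to $H_t$.

### 3.3 Schedules

Rounds are grouped into *days* of $B$ rounds. A *schedule* lists the rounds in which each node writes. We always require every node to write at least once a day.

**Definition 1 (Session schedule).** In a session schedule, each day splits into at most $q$ consecutive periods. Within a period, the gaps between consecutive writes of any one node differ by at most a factor of two.

Thus in each period a node may arrive at any time, work at its own roughly steady pace, and leave at any time. The speeds of different nodes are unrelated.

## 4 Convergence Analysis

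Let $E_i=\mathcal D(\alpha^{iB})-\min\mathcal D$ be the error after $i$ days. Throughout, Assumptions 1 and 2 hold, $B\ge8$ and $\sigma\le B$. Positive constants $c,C$ depend only on $\kappa,\chi,\Theta,q$. They do not depend on the number of nodes or the dimension.

**Theorem 1 (Approximation).** *On every session schedule, if all jobs are fresh, then*

$$E_i\le\Big(1-\frac{c}{\sigma+(B/\sigma)^\beta\log^4B}\Big)^iE_0 .$$

**Theorem 2 (Asynchrony).** *Suppose that $\sigma\ge C(B/\sigma)^\beta\log^4B$. On every session schedule, and for all read times, $E_i\le(1-c/\sigma)^iE_0$.*

Both results are sharp up to logarithmic factors.

**Theorem 3 (Lower bounds).** *Let $\kappa>1$, let $B\ge8$ be even, and let $\kappa\le\sigma\le B$. Each statement below holds for some multi-task ridge regression problem and some periodic session schedule, with MOCHA's own subproblems, $\alpha^0=0$, $E_0>0$, $\chi=1$, $\Theta=0$ and $q=2$.*

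*(a) All jobs are fresh, and for all $i$,*

$$E_i\ge\Big(1-\frac{C}{\sigma+(B/(\sigma\log B))^\beta}\Big)_+^iE_0 .$$

*(b) If $\sigma\le c(B/\sigma)^\beta/\log^3B$, then only one node runs stale jobs, and $E_i$ grows exponentially.*

Balancing $\sigma$ against $(B/\sigma)^\beta$ gives the table in Section 1. With its best damping, either method needs $\widetilde\Theta(B^{\beta/(1+\beta)})$ days to halve the error in the worst case.

For arbitrary schedules, the exponent is governed by a scalar function that may move only while it equals its target.

**Definition 2 (Tracking constant).** A *tracking pair* consists of continuous functions $x,u:\mathbb R\to\mathbb R$, each with finitely many linear pieces and constant near $\pm\infty$, such that $x'(x-u)=0$ almost everywhere. For $\gamma\in(0,1)$, put

$$|x|_\gamma^2=\frac1{2\pi}\int_{\mathbb R}|\omega|^{\gamma-1}|\widehat{x'}(\omega)|^2\,d\omega .$$

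Let $\Lambda(\gamma)\le\infty$ be the least constant with $|x|_\gamma\le\Lambda(\gamma)|u|_\gamma$ for all tracking pairs. Define

$$\beta^*(\kappa)=\inf\{\gamma\in(0,1):\rho\Lambda(\gamma)<1\}.$$

**Theorem 4 (Arbitrary schedules).** *Replace session schedules by arbitrary schedules, and let the constants also depend on $\gamma$.*

*(a) For every $\gamma>\beta^*(\kappa)$, Theorems 1 and 2 hold with $(B/\sigma)^\gamma$ in place of $(B/\sigma)^\beta\log^4B$.*

*(b) If $0<\gamma<\beta^*(\kappa_0)$ for some $\kappa_0\in(1,\kappa)$, then Theorem 3 holds with $\gamma$ in place of $\beta$.*

*(c) For an absolute constant $c_0>0$,*

$$1-\frac4{\pi\sqrt\kappa}\le\beta\le\beta^*(\kappa)\le1-\frac{c_0}{\sqrt\kappa}.$$

The function $\beta^*$ is nondecreasing, so it is continuous outside a countable set. Parts (a) and (b) therefore give the following.

**Corollary 5.** *For all but countably many $\kappa$, the following three quantities, taken in the worst case over all instances and schedules, equal $B^{\beta^*/(1+\beta^*)+o(1)}$: the damping needed for asynchronous stability, the days needed by optimally damped MOCHA, and the days needed by optimally damped asynchronous MOCHA.*

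The upper bounds are proved in Appendix B, the lower bounds in Appendix C, and Theorem 4(c) in Appendix D.

**Remark 1.** The lower bounds also apply to CoCoA$^+$ [3] with one global model. Give each node one feature vector, so that the Gram matrix of these vectors is the matrix $\mathbf M$ of Appendix C. The dual and the subproblems are then unchanged.

**Remark 2.** The lower bounds concern these methods with constant damping, not all protocols. A server that holds the iterate fixed and performs one synchronous round per day needs a number of days independent of $B$. At fixed damping, declining to wait can therefore cost a polynomial factor.

## 5 Discussion

Approximation and asynchrony have the same worst-case complexity once each is tuned. They differ when the damping is too small: the synchronous method slows down, while the asynchronous method can diverge. This gives a precise sense in which MOCHA's design is the more fault tolerant one.

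We conjecture that $\Lambda(\gamma)=1/\sin(\pi\gamma/2)$, which would mean that no schedule has a worse exponent than a day–night cycle. Our results also leave open nonsmooth losses and the outer updates of the task-relationship matrix.

## A Preliminaries

**Notation.** Sequences are indexed by $\mathbb Z$ and take values in a Euclidean space. With $z=e^{\mathrm i\omega}$, put

$$\hat f=\sum_kf^kz^k,\qquad \|f\|_{(r)}^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-z|^r\|\hat f\|^2\,d\omega .$$

A *path* is a sequence $u$ whose increments $\dot u^k=u^k-u^{k-1}$ have finite support. Its variation is $\operatorname{Var}(u)=\sum_k\|\dot u^k\|$. Fix $\gamma\in(0,1)$ and set

$$[u]=\|\dot u\|_{(\gamma-1)} .$$

Constants in this appendix depend only on $\gamma$, uniformly on compact subsets of $(0,1)$.

**Lemma 6.**

*(a) If $T$ is $L$-Lipschitz, then $[T(u)]\le L[u]$.*

*(b) Paths $w_j$ with disjoint supports satisfy $[\sum_jw_j]^2\le C\sum_j\operatorname{Var}(w_j)^2$.*

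*(c) For disjoint intervals $(k_j,k_j']$ of length at most $n$, we have $\sum_j\|u^{k_j'}-u^{k_j}\|^2\le Cn^\gamma[u]^2$.*

*(d) The seminorm $|\cdot|_\gamma$ of the linear interpolant of $u$ differs from $[u]$ by at most $C\|\dot u\|_2$.*

*Proof.* For $0<r<2$, the binomial series writes $(1-\cos\omega)^{r/2}$ as a nonnegative combination of the functions $1-\cos^k\omega$. Each of these is a nonnegative combination of the functions $1-\cos j\omega$. Hence $|1-z|^r=\sum_{j\ge1}a_j|1-z^j|^2$ with $a_j\ge0$. Taking $r=1+\gamma$ gives

$$[u]^2=\sum_ja_j\sum_k\|u^{k+j}-u^k\|^2,\tag{1}$$

which proves (a).

Any two indices meet at most two of the supports in (b), so (1) gives $[\sum w_j]^2\le2\sum[w_j]^2$. Also $[w_j]\le C\operatorname{Var}(w_j)$, because $|1-z|^{\gamma-1}$ is integrable.

For (c), let $v_j=u^{k_j'}-u^{k_j}$ and $f=\sum_jv_j1_{(k_j,k_j']}$. The same disjointness argument with $r=1-\gamma$ gives

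$$\|f\|_{(1-\gamma)}^2\le\frac1\pi\sum_j\|v_j\|^2\int_{-\pi}^{\pi}|1-z|^{1-\gamma}\min\{n^2,4|1-z|^{-2}\}\,d\omega\le Cn^\gamma\sum_j\|v_j\|^2 .$$

Now use $\sum_j\|v_j\|^2=\langle f,\dot u\rangle\le\|f\|_{(1-\gamma)}[u]$.

For (d), interpolation replaces the weight $|1-z|^{\gamma-1}$ by $|1-z|^2\sum_{k\in\mathbb Z}|\omega+2\pi k|^{\gamma-3}$. The difference between the two weights is bounded. ∎

The arcsine in our results comes from the next lemma.

**Lemma 7.** *For every finitely supported $f$ and finite interval $J\subset\mathbb Z$,*

$$\|1_Jf\|_{(\gamma-1)}\le\frac{\|f\|_{(\gamma-1)}}{\sin(\pi\gamma/2)} .$$

*Proof.* Put $b=1-\gamma$, and let $K_\pm$ be convolution with the Taylor coefficients of $(1-z)^{\pm b}$. Since $|\arg(1-z)|\le\pi/2$, every finitely supported $v$ satisfies

$$\langle K_\pm v,v\rangle\ge\cos(\pi b/2)\|v\|_{(\pm b)}^2 .$$

Let $\phi=1_Jf$ and $\nu=1_JK_-\phi$. The compressions of $K_+$ and $K_-$ to $J$ are mutually inverse lower triangular matrices, so $\phi=1_JK_+\nu$. Thus $\langle\nu,\phi\rangle$ equals both $\langle K_-\phi,\phi\rangle$ and $\langle K_+\nu,\nu\rangle$. The geometric mean of the two resulting bounds gives

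$$\cos(\pi b/2)\|\nu\|_{(b)}\|\phi\|_{(-b)}\le\langle\nu,\phi\rangle=\langle\nu,f\rangle\le\|\nu\|_{(b)}\|f\|_{(-b)} .$$

Finally, $\cos(\pi b/2)=\sin(\pi\gamma/2)$, and $\nu\ne0$ unless $\phi=0$. ∎

We now consider a path $x$ that is close to a target $u$ at certain checkpoints and moves little between them.

**Lemma 8.** *Let $x,u$ be paths. Let the integers $k_1<\dots<k_r$, with $r\ge0$, divide the line into $r+1$ closed cells. Put*

$$\varepsilon^2=\sum_j\|x^{k_j}-u^{k_j}\|^2+\sum_{\text{cells}}\operatorname{Var}(x;\text{cell})^2+\|\dot u\|_2^2 .$$

*(a) If $\Lambda(\gamma)<\infty$, then $[x]\le\Lambda(\gamma)[u]+C(1+\Lambda(\gamma))\varepsilon$.*

*(b) If $\tau\le k_{j+1}-k_j\le13\tau$ for some $\tau\ge1$ and all $j$, then for every $L\ge1$,*

$$[x]\le\Big(\frac1{\sin(\pi\gamma/2)}+\frac C{\sqrt L}\Big)[u]+C\sqrt L\,\varepsilon .$$

*Proof.* If $r\le1$, then $[x]\le C\operatorname{Var}(x)\le C\varepsilon$. Assume $r\ge2$.

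(a) Let $\tilde x$ equal $x$ at the most recent checkpoint, and equal $x^{k_1}$ before $k_1$. Lemma 6(b) gives $[x-\tilde x]\le C\varepsilon$.

Obtain $\tilde u$ from $u$ by replacing its values at all $k_j$ and $k_j-1$ with those of $\tilde x$. Then $\|\tilde u-u\|_2\le C\varepsilon$, so $[\tilde u-u]\le C\varepsilon$. The increments of $\tilde x$ and $\tilde u$ also have $\ell^2$ norm at most $C\varepsilon$.

Whenever $\tilde x$ moves, it equals $\tilde u$ at both ends of the step. The linear interpolants therefore form a tracking pair in each coordinate. Apply Definition 2, sum the squares over coordinates, and use Lemma 6(d).

(b) This time let $\tilde x$ interpolate $x$ linearly between checkpoints and be constant outside $[k_1,k_r]$. Again $[x-\tilde x]\le C\varepsilon$. Let $\phi$ be the increment sequence of $\tilde x$, and put $w=(u-\tilde x)1_{[k_1,k_r]}$. By Lemma 6(c), the squared oscillations of $u$ on the bounded cells sum to at most $C\tau^\gamma[u]^2$. Hence

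$$\|\phi\|_2^2\le\varepsilon^2/\tau,\qquad\|w\|_2^2\le C\tau(\tau^\gamma[u]^2+\varepsilon^2).\tag{2}$$

Let $n=\lceil L\tau\rceil$, and let $\mathsf Af^k=\frac1n\sum_{j=0}^{n-1}f^{k-j}$ be the moving average. On the possibly empty interval $J=[k_1+n,k_r]$ we have $\mathsf A\phi=\mathsf A\dot u-\mathsf A\dot w$. Therefore

$$\phi=1_J\big(\mathsf A\dot u-\mathsf A\dot w+(\phi-\mathsf A\phi)\big)+1_{J^c}\phi .$$

We bound the four terms in the norm $\|\cdot\|_{(\gamma-1)}$.

- The first is at most $[u]$, since $\mathsf A$ is an average of shifts.
- The map $w\mapsto\mathsf A\dot w$ has symbol bounded by $\min\{|1-z|,2/n\}$. So the second is at most $2n^{-(1+\gamma)/2}\|w\|_2$.
- The symbol of $I-\mathsf A$ is bounded by $\min\{n|1-z|,2\}$. So the third is at most $2n^{(1-\gamma)/2}\|\phi\|_2$.
- The fourth has at most $n$ nonzero entries, so its transform is bounded by $\sqrt n\|\phi\|_2$. Use this where $|1-z|<1/n$, and Parseval's identity elsewhere. The result is $Cn^{(1-\gamma)/2}\|\phi\|_2$.

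Lemma 7 and (2) now give the claim. ∎

## B Convergence Analysis

### B.1 One Job

Define the local duality gap

$$\Gamma_t(a,v)=\max_\xi\{f_t(a)-f_t(a+\xi)-\langle v,\xi\rangle\}$$

and the target map

$$T_t(\alpha)=\arg\min_a\Big\{f_t(a)+\langle\nabla_tF(\alpha),a\rangle+\frac{\kappa-1}4\|a-\alpha_t\|^2\Big\}.$$

The map $T=(T_t)_t$ is used only in the analysis.

**Lemma 9.** *The map $T$ is $\rho$-Lipschitz. A job of node $t$ that reads at $\alpha$ satisfies*

$$\|\xi\|^2\le8\delta/\sigma,\qquad\tfrac12\|T_t(\alpha)-\alpha_t\|^2\le\Gamma_t(\alpha_t,\nabla_tF(\alpha))\le\chi\sigma\delta .$$

*Proof.* The point $T(\alpha)$ minimizes a fixed $\frac{\kappa+1}2$-strongly convex function plus a linear term with coefficient $\nabla F(\alpha)-\frac{\kappa-1}2\alpha$. This coefficient is $\frac{\kappa-1}2$-Lipschitz in $\alpha$, because $F$ is convex and $(\kappa-1)$-smooth. Hence $T$ is $\rho$-Lipschitz.

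The function $\mathcal G$ is $\sigma$-strongly convex and $\mathcal G(\xi)\le\mathcal G(0)=0$. So both $0$ and $\xi$ are within $\sqrt{2\delta/\sigma}$ of its minimizer.

The objective defining $T_t$ is 1-strongly convex, and it decreases by at most $\Gamma_t$ from $\alpha_t$ to its minimizer. This gives the middle inequality.

For the last inequality we use the standard dual ascent step [19]. If $\xi^\circ$ attains $\Gamma_t$ and $p=1/(\chi\sigma)$, then

$$\mathcal G(p\xi^\circ)\le-p\Gamma_t-\tfrac12p(1-p)\|\xi^\circ\|^2+\tfrac12p^2(\chi\sigma-1)\|\xi^\circ\|^2=-p\Gamma_t .\qquad∎$$

### B.2 Drift Controls Both Methods

For a window of rounds, let $\Delta$ be the sum of $\delta$ over the jobs written in it. Define its *drift* by

$$V=\sum_t\max\sum_{(h,h']}\|\nabla_tF(\alpha^{h'})-\nabla_tF(\alpha^h)\|^2,$$

where the maximum is taken, separately for each node, over families of disjoint intervals in the window. Write $\Delta_i,V_i$ for day $i$, with $\Delta_0=V_0=0$.

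**Lemma 10.** *Suppose that $V_i\le Y\Delta_i$ for all $i$, and put $\eta=(1-\Theta)/4$. If all jobs are fresh, or if $\sigma\ge16Y/\eta^2$, then*

$$E_i\le\Big(1-\frac\eta{2\chi\sigma+Y+1}\Big)^iE_0 .$$

*Proof.* A node's own block does not change between its read and its write. Since $H_t\succeq(\kappa-1)I$, smoothness gives

$$\mathcal D(\alpha^h)-\mathcal D(\alpha^{h-1})\le\sum_{\text{jobs written at }h}\Big(-4\eta\delta+\langle\nabla_tF(\alpha^{h-1})-\nabla_tF(\alpha^s),\xi\rangle\Big).$$

Sum this over day $i$. The inner products vanish for fresh jobs. In general, each node's intervals $(s,h-1]$ are disjoint and lie in days $i-1$ and $i$. By Lemma 9, the inner products sum to at most

$$\sqrt{8\Delta_i/\sigma}\,\sqrt{2(V_{i-1}+V_i)}\le4\sqrt{Y/\sigma}\,(\Delta_{i-1}+\Delta_i).$$

Under either hypothesis, therefore,

$$E_i\le E_{i-1}-3\eta\Delta_i+\eta\Delta_{i-1}.\tag{3}$$

Let $\alpha$ be the iterate at the start of day $i$. Convexity of $F$ gives $E_{i-1}\le\sum_t\Gamma_t(\alpha_t,\nabla_tF(\alpha))$. The function $\Gamma_t(a,\cdot)$ is nonnegative and 1-smooth, so

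$$\Gamma_t(a,v')\le2\Gamma_t(a,v)+\|v'-v\|^2 .$$

Take $v$ to be the gradient read by the first job that node $t$ writes on day $i$. Its own block at that read was $\alpha_t$. Lemma 9 yields

$$E_{i-1}\le2\chi\sigma\Delta_i+V_{i-1}+V_i\le(2\chi\sigma+Y)(\Delta_{i-1}+\Delta_i).\tag{4}$$

Put $\mathcal L_i=E_i+2\eta\Delta_i$. By (3), $\mathcal L_i\le\mathcal L_{i-1}-\eta(\Delta_{i-1}+\Delta_i)$. By (4), $\mathcal L_{i-1}\le(2\chi\sigma+Y+1)(\Delta_{i-1}+\Delta_i)$. Combining these proves the claim, since $\mathcal L_0=E_0$. ∎

### B.3 Bounding the Drift

**Lemma 11.** *The following hold for all read times.*

*(a) On a session schedule, $V_i\le C(B/\sigma)^\beta\log^4B\cdot\Delta_i$.*

*(b) On any schedule, if $\rho\Lambda(\gamma)<1$, then $V_i\le C_\gamma(B/\sigma)^\gamma\Delta_i$.*

*Proof.* In case (a) it suffices to treat one period, at the cost of a factor $q$. In case (b) the window is one day. Extend the iterates as constants on both sides of the window.

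*Step 1: coarsen time.* Put $\ell=\lceil\sigma\rceil$, $a^k=\alpha^{k\ell}$ and $u^k=T(a^k)$. Let $o_{t,k}$ be the sum of the variations of $\alpha_t^h$, $T_t(\alpha^h)$ and $\nabla_tF(\alpha^h)$ over $k\ell\le h\le(k+1)\ell$. By Cauchy–Schwarz and Lemma 9,

$$\sum_{t,k}o_{t,k}^2\le C\ell\sum_h\|\alpha^h-\alpha^{h-1}\|^2\le C\Delta .\tag{5}$$

*Step 2: choose checkpoints.* Set aside the first job that node $t$ writes in the window. Its remaining jobs also read within the window. Group them into consecutive blocks of $2\ell$ jobs, ignoring an incomplete last block. In each odd-numbered block, choose the job with the smallest $\delta$. If it reads at round $s$, make $\lfloor s/\ell\rfloor$ a checkpoint. Lemma 9 gives

$$\|T_t(\alpha^s)-\alpha_t^s\|^2\le\chi\sum_{\text{block}}\delta .\tag{6}$$

The indices of consecutive chosen jobs differ by between $2\ell+1$ and $6\ell-1$. So the checkpoints are distinct, and each cell contains $O(\ell)$ writes of node $t$. By Cauchy–Schwarz and Lemma 9,

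$$\operatorname{Var}(a_t;\text{cell})^2\le C\sum_{\text{cell}}\delta .$$

Together with (5) and (6), this shows that the quantities $\varepsilon_t$ of Lemma 8, for the paths $a_t$ and $u_t$, satisfy $\sum_t\varepsilon_t^2\le C\Delta$.

In case (a), the gaps between the writes of node $t$ lie in $[\tau,2\tau]$ for some $\tau\ge1$. Consecutive chosen reads are then between $2\ell\tau$ and $12\ell\tau$ rounds apart. Hence the checkpoints are between $\tau$ and $13\tau$ apart.

*Step 3: close the loop.* Lemmas 6(a) and 9 give $[u]\le\rho[a]$. Apply Lemma 8 to each node and combine the bounds by Minkowski's inequality. In case (b),

$$[a]\le\rho\Lambda(\gamma)[a]+C_\gamma\sqrt\Delta,$$

so $[a]^2\le C_\gamma\Delta$. In case (a),

$$[a]\le\Big(\frac\rho{\sin(\pi\gamma/2)}+\frac C{\sqrt L}\Big)[a]+C\sqrt{L\Delta}.$$

Choose $\gamma=\beta+(1-\beta)/\log B$, which lies in $[\beta,(1+\beta)/2]$. Then $\rho/\sin(\pi\gamma/2)\le1-c/\log B$. Taking $L$ to be a large multiple of $\log^2B$ gives $[a]^2\le C\log^4B\cdot\Delta$.

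*Step 4: return to the drift.* Round the endpoints of the intervals defining $V$ down to multiples of $\ell$. Intervals that become empty contribute at most $\sum o_{t,k}^2$ in total. The others remain disjoint, and each grid point is an endpoint of at most two of them for a given node. By (5) and Lemma 6(a, c),

$$V\le C\Delta+C(B/\sigma)^\gamma[\nabla F(a)]^2\le C\Delta+C(B/\sigma)^\gamma[a]^2 .$$

This proves (b). It also proves (a), where $(B/\sigma)^{\gamma-\beta}\le e$. ∎

**Proof of Theorems 1, 2 and 4(a).** Combine Lemmas 10 and 11. For Theorem 4(a), apply Lemma 11(b) with some $\gamma'<\gamma$ for which $\rho\Lambda(\gamma')<1$. ∎

## C Lower Bounds

We first prescribe a trajectory that moves far while gaining little, and then find a matrix that produces it. For $A\succ0$ and a set $S$ of coordinates, let $\Pi_Se$ be the result of minimizing $\|e\|_A^2=e^TAe$ over the coordinates in $S$. Thus $\Pi_S$ is an $A$-orthogonal projection.

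### C.1 From Profiles to Matrices

A *profile* consists of a set $S\subset\mathbb Z$ and real sequences $\phi,\psi\in\ell^2(\mathbb Z)$ such that $\phi$ is supported on $S$ and

$$\sum_{k<l\le k'}\psi^l=0\quad\text{whenever }k<k'\text{ both lie in }S.\tag{7}$$

These describe a node's active times, its steps, and the increments of its gradient. Call the profile *reversible* if $\psi$ vanishes on $S$. Its reflection $k\mapsto-k$ is then also a profile.

**Lemma 12.** *Let $r,\gamma\in(0,1)$. For a countable family of reversible profiles, put $\Phi=\sum_p|\hat\phi_p|^2$ and $\Upsilon=\sum_p|\hat\psi_p-\hat\phi_p|^2$. Suppose that, almost everywhere,*

$$\Upsilon\le r^2\Phi+C_0,\qquad C_0^{-1}|1-z|^{-\gamma}\le\Phi+1\le C_0|1-z|^{-\gamma}.\tag{8}$$

*Then for each $n$ there are a finite symmetric matrix $A$ with unit diagonal and $\|A-I\|\le r$, sets $S_1,\dots,S_n$ covering its coordinates, and a vector $e$, such that $\Pi=\Pi_{S_n}\cdots\Pi_{S_1}$ satisfies*

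$$\|e\|\le Cn,\qquad\|e\|_A^2-\|\Pi e\|_A^2\le Cn,\qquad\|\Pi e-e\|^2\ge cn^{1+\gamma}.\tag{9}$$

*The constants are uniform for bounded $C_0$ and for $r,\gamma$ in compact subsets of $(0,1)$. If every profile set is a half-line, then each coordinate is active on an initial or final segment of $1,\dots,n$.*

*Proof.* Add the reflection of every profile. Add one further profile with $S=\{0,1,\dots\}$ and $\phi=\psi=g1_{\{0\}}$, where $g^2=2+2C_0/r^2$.

Create a coordinate $(p,k)$ for each profile $p$ and each $k\in\mathbb Z$. It is active at stage $j\in[n]$ if $j-k$ belongs to the set of profile $p$. Define

$$\xi_j(p,k)=\phi_p^{j-k},\qquad\zeta_j(p,k)=\psi_p^{j-k}.$$

The reflections make $\langle\xi_j,\zeta_l\rangle$ symmetric in $j$ and $l$. For real $b_1,\dots,b_n$, Parseval's identity and (8) give

$$\Big\|\sum_jb_j(\zeta_j-\xi_j)\Big\|^2=\frac1{2\pi}\int2\Upsilon|\hat b|^2\le\frac{r^2}{2\pi}\int(2\Phi+g^2)|\hat b|^2=r^2\Big\|\sum_jb_j\xi_j\Big\|^2.\tag{10}$$

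The last identity also gives $\|\xi_j\|\le C$. With all $b_j=1$, integrating over $|\omega|\le1/n$ gives $\|\sum_j\xi_j\|^2\ge cn^{1+\gamma}$.

Delete the coordinates that are never active. All $\xi_j$ vanish there, so the symmetry and the inequality between the two ends of (10) are preserved. Group the remaining coordinates by their set of active stages. In each group, the restrictions of the $\xi_j$ and $\zeta_j$ span a space of dimension at most $2n$. Replace the group by an orthonormal basis of that space. There are now finitely many coordinates. Inner products, support conditions and the linear relations (7) are preserved.

By (10), the rule $\xi_j\mapsto\zeta_j-\xi_j$ defines a symmetric operator of norm at most $r$ on the span of the $\xi_j$. Krein's theorem [18] states that a bounded symmetric operator from a subspace into a Hilbert space has a self-adjoint extension of the same norm. Call the extension $N$. Duplicate each coordinate, together with its active stages and its entries of $\xi_j$ and $\zeta_j$, and put

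$$A=\begin{pmatrix}I&N\\N&I\end{pmatrix}.$$

Then $A$ has unit diagonal, $\|A-I\|\le r$ and $A\xi_j=\zeta_j$. Let $S_j$ be the set of coordinates active at stage $j$.

For a coordinate $t$ first active at stage $j(t)$, define $(Ae)_t=-\sum_{j\le j(t)}\zeta_j(t)$. Then $\|Ae\|\le\sum_j\|\zeta_j\|\le Cn$. Put $e_j=e+\xi_1+\dots+\xi_j$. By (7), $Ae_j$ vanishes on $S_j$. Since $\xi_j$ is supported on $S_j$, it follows that $e_j=\Pi_{S_j}e_{j-1}$. Each projection lowers the squared $A$-norm by $\|\xi_j\|_A^2\le C$. This proves (9). ∎

### C.2 From Matrices to Federated Instances

**Lemma 13.** *Suppose that (8) holds with $r<\rho$. Let $B$ be even, and put*

$$k=\lceil4\sigma\log B\rceil,\qquad n=\lfloor B/(2k)\rfloor .$$

*If $n$ exceeds a constant, there is a ridge regression instance with fresh jobs and $E_i\ge(1-Cn^{-\gamma})^iE_0>0$. If also $\sigma\le c(\rho-r)^2n^\gamma$, there is an instance with one stale node on which $E_i$ grows exponentially.*

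*Proof.* Take $A$ from Lemma 12, and put $\bar\kappa=(\kappa+1)/2$ and $\mathbf M=\bar\kappa A-I$. Then $0\prec\mathbf M\prec(\kappa-1)I$. Give node $t$ a scalar model and the loss $\frac12(w_t-y_t)^2$, and use the regularizer $\frac12w^T\mathbf M^{-1}w$. The dual is

$$\mathcal D(\alpha)=\tfrac{\bar\kappa}2\,\alpha^TA\alpha-y^T\alpha .$$

The labels $y$ let us choose the initial error $\alpha^0-\alpha^\star$ freely. Since $\mathbf M$ has constant diagonal, taking $\sigma'=2(\sigma-1)/(\kappa-1)$ gives $H_t=\sigma-1$ for all $t$.

A round of fresh, exact jobs on a set $S$ multiplies the error by

$$G_S=I-(\bar\kappa/\sigma)P_SA,$$

where $P_S$ is the coordinate projection. This map is $A$-self-adjoint. It fixes the range of $\Pi_S$. On the $A$-orthogonal complement, which consists of the vectors supported on $S$, its eigenvalues lie in $[0,1-1/\sigma]$. Hence $\|G_S^{k'}-\Pi_S\|_A\le B^{-4}$ for $k'\ge k$.

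Divide the first half of the day into $n$ stages of at least $k$ rounds, and activate $S_j$ throughout stage $j$. Run these rounds in reverse order in the second half. If $U$ is the error map of the first half, then that of the second half is its $A$-adjoint $U^*$. Moreover $\|U-\Pi\|_A\le nB^{-4}$. For $n$ above a constant, (9) therefore holds with $U$ in place of $\Pi$.

*Fresh jobs.* Put $\xi=Ue-e$. Since $\|\xi\|_A\le2\|e\|_A$, (9) gives $\|U\|_A^2\ge1-Cn^{-\gamma}$. Choose the initial error to be a top eigenvector of $U^*U$. Then $E_i=\|U\|_A^{4i}E_0$.

*One stale node.* Put $\eta=(\rho-r)/2$ and $v=\eta\xi/\|\xi\|$, and replace $A$ by

$$\tilde A=\begin{pmatrix}A&v\\v^T&1\end{pmatrix}.$$

This matrix has unit diagonal and $\|\tilde A-I\|<\rho$, so it defines an instance in the same way. The new node reads at the start of each half-day and writes in its last round. All other jobs remain fresh.

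Write $U=I-RA$, so that $U^*=I-R^TA$. The new coordinate has one fixed value in all reads of a half-day. In the first half, the displacement of the old coordinates is therefore still $-R$ times their initial gradient, with gradients taken for $\frac12\|\cdot\|_{\tilde A}^2$. The same holds with $R^T$ in the second half. The two half-day maps are

$$\tilde U=I-\tilde R\tilde A,\qquad\tilde U^*=I-\tilde R^T\tilde A,\qquad\text{where }\tilde R=\operatorname{diag}(R,\bar\kappa/\sigma).$$

They are $\tilde A$-adjoints. It remains to show that $\|\tilde U\|_{\tilde A}>1$.

Start from the error whose gradient is $(Ae,-\sigma b/\bar\kappa)$, for a scalar $b$. Its displacement is $(\xi,b)$, and its squared $\tilde A$-norm changes by

$$\|Ue\|_A^2-\|e\|_A^2-(2\sigma/\bar\kappa-1)b^2+2b\eta\|\xi\| .$$

With $b=\eta\|\xi\|/(2\sigma)$, this is at least $-Cn+c\eta^2n^{1+\gamma}/\sigma$. It is positive under the stated condition on $\sigma$. The daily map $\tilde U^*\tilde U$ then has an eigenvalue greater than one, and we choose the initial error to be a corresponding eigenvector. ∎

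### C.3 Proof of Theorem 3

Put

$$\gamma=\beta(1-1/\log B),\qquad r=\sin(\pi\gamma/2),\qquad\lambda=\cos(\pi\gamma/2).$$

Use the single reversible profile

$$S=\{0,1,\dots\},\qquad\hat\phi=(1-z)^{-\gamma/2},\qquad\hat\psi=\lambda\bar z(1-\bar z)^{-\gamma/2}.$$

Here $\Phi=|1-z|^{-\gamma}$. We have $\operatorname{Re}\hat\phi^2\ge\lambda\Phi$ and $|(1-z)\hat\phi^2|\le2$. Therefore

$$\Upsilon=(1+\lambda^2)\Phi-2\lambda\operatorname{Re}(z\hat\phi^2)\le(1-\lambda^2)\Phi+4=r^2\Phi+4,$$

and (8) holds. Also $\gamma\in[\beta/2,\beta]$, $\rho-r\ge c/\log B$, and $n^\gamma\ge cn^\beta$ for $n\le B$.

In Lemma 13, each old node is now active on one interval of consecutive rounds in each half-day. The stale node writes once in each half. Both schedules are thus session schedules with $q=2$.

For a small enough constant, the hypothesis of part (b) makes $n$ large and gives $\sigma\le c(\rho-r)^2n^\gamma$. This proves (b).

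For (a), Lemma 13 supplies the term $(B/(\sigma\log B))^\beta$ whenever that term exceeds a constant. The term $\sigma$ comes from the one-node instance $A=1$ with one write per day, for which $E_i=(1-\bar\kappa/\sigma)^{2i}E_0$. Use whichever instance is slower. ∎

### C.4 Proof of Theorem 4(b)

Choose $r$ strictly between $(\kappa_0-1)/(\kappa_0+1)$ and $\rho$. Since $\gamma<\beta^*(\kappa_0)$, we have $\Lambda(\gamma)>1/r$. So some tracking pair satisfies $|u|_\gamma<r|x|_\gamma$.

A small piecewise linear change of time makes all breakpoints rational, and it preserves both the tracking condition and this strict inequality. After a dilation, we may assume that the breakpoints are integers.

For each integer $p\ge1$, let $\phi_p$ and $\psi_p$ be the increment sequences of

$$k\mapsto p^{(\gamma-1)/2}x(k/p)\qquad\text{and}\qquad k\mapsto p^{(\gamma-1)/2}(x-u)(k/p).$$

Take the support of $\phi_p$ as the active set. The function $x-u$ vanishes at both ends of every step on which $x$ moves, so these are reversible profiles. For $0<|\omega|\le\pi$,

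$$\Phi=\frac{\omega^2}{|1-z|^2}\sum_{p\ge1}p^{\gamma-1}|\widehat{x'}(p\omega)|^2,$$

and $\Upsilon$ is the same expression with $u$ in place of $x$.

The transforms $\widehat{x'}$ and $\widehat{u'}$ are continuous and $O(1/(1+|\omega|))$. So $\Phi$ and $\Upsilon$ are bounded outside any neighborhood of $\omega=0$. As $\omega\to0$, convergence of Riemann sums gives

$$|\omega|^\gamma\Phi\to\pi|x|_\gamma^2,\qquad|\omega|^\gamma\Upsilon\to\pi|u|_\gamma^2 .$$

Thus (8) holds for some $C_0$. Apply Lemma 13 and the one-node instance as in Appendix C.3. ∎

## D Bounding the General Exponent

We prove Theorem 4(c). Its first inequality follows from $\beta=1-\frac4\pi\arctan\kappa^{-1/2}$. The second follows by comparing Theorems 3(a) and 4(a) with $\sigma=\kappa$ and $B\to\infty$. Since $1/\rho-1=2/(\kappa-1)$, the third follows from the next lemma, which also shows that the set defining $\beta^*$ is nonempty.

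**Lemma 14.** *For $\gamma\in[1/2,1)$, we have $\Lambda(\gamma)\le1+C(1-\gamma)^2$ with an absolute constant $C$.*

*Proof.* Given a tracking pair, call the components of the complement of $\operatorname{supp}x'$ *gaps*. Let $\mathsf S$ be the orthogonal projection on $L^2(\mathbb R)$ that averages a function over each bounded gap, sets it to zero on unbounded gaps, and leaves it unchanged elsewhere. The function $u$ has equal values at the two ends of a bounded gap, so $x'=\mathsf Su'$.

Let $Q_j$ be the Fourier projection onto $2^j\le|\omega|<2^{j+1}$. We claim that

$$\|Q_k\mathsf SQ_j\|\le C2^{-|j-k|/3}.\tag{11}$$

The case $k=j$ is trivial, and by self-adjointness we may assume $k>j$. Take $f=Q_jf$ with $\|f\|=1$, so that $\|f'\|\le2^{j+1}$. Put $\ell=2^{-(2j+k)/3}$ and $h=2^{-k}$.

By Poincaré's inequality, the part of $f-\mathsf Sf$ on gaps of length at most $\ell$ has norm at most $\ell\|f'\|\le C2^{(j-k)/3}$. Let $w$ be the part on the longer gaps $J$. On each of these,

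$$\sup_J|f|^2\le\int_J(|f|^2/\ell+2|ff'|).$$

Consequently,

$$\|Q_kw\|^2\le C\|w(\cdot+h)-w\|^2\le Ch^2\|f'\|^2+Ch\sum_J\sup_J|f|^2\le C2^{2(j-k)/3}.$$

Since $Q_kf=0$, this proves (11).

Put $\theta=(1-\gamma)/2\le1/4$, let $|D|$ be the multiplier $|\omega|$, and let $\mathsf P=|D|^{-\theta}\mathsf S|D|^\theta$. By (11),

$$\|Q_k(\mathsf P-\mathsf S)Q_j\|\le C\theta(1+|j-k|)\,2^{|j-k|/4-|j-k|/3}.$$

This bound is summable in $j-k$, so Schur's test gives $\|\mathsf P-\mathsf S\|\le C\theta$. Hence $\|\mathsf P-\mathsf P^*\|\le2C\theta$.

The operator $\mathsf P$ is idempotent. Relative to its range and the orthogonal complement, it has the form $\begin{pmatrix}I&Z\\0&0\end{pmatrix}$, where $\|Z\|=\|\mathsf P-\mathsf P^*\|$. Therefore $\|\mathsf P\|^2\le1+C\theta^2$. Finally, $|x|_\gamma=\||D|^{-\theta}x'\|\le\|\mathsf P\|\,|u|_\gamma$. ∎
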